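# Global Formation Tracking of Second-Order Multi-Agent Systems With Unknown Nonsingular Input Matrices Using Vanishing Probing

Claude

*Autonomous unpublished manuscript*

**Abstract—** Leader-following formation control is studied for heterogeneous second-order agents on a fixed directed graph in which every agent is reachable from the leader. The drifts and the square input matrices are unknown and obey no growth condition. The input matrices may vary with the state and with time, and they are nonsingular but need not be symmetric or definite. Each agent measures one weighted sum of relative positions and velocities and sends no messages. Let $q\ge1$. Suppose that the dynamics are $\mathcal C^q$, that the disturbances are bounded together with $q$ derivatives, and that the leader's position is bounded together with $q+2$ derivatives. We construct a model-free controller under which the formation errors converge at a prescribed exponential rate from every initial state. The inputs and their first $q$ derivatives are bounded, and this order is optimal. The inputs also converge, with $q-1$ derivatives, to the ideal model-based feedforward. The case $q=1$ strengthens, with a different controller, the semi-global asymptotic result of Aryankia and Selmic. The design requires exact measurements, distinct agent labels, and a sampling period that tends to zero.

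**Index Terms—** Formation control, directed graphs, unknown input matrices, second-order systems.

## I. Introduction

Formation control asks a group of agents to hold a geometric pattern using local measurements. In displacement-based leader following [2], the pattern moves with a leader that only some agents observe. When the agent dynamics are unknown, it is difficult to obtain exact tracking with regular inputs.

Robust integral of the sign of the error (RISE) feedback [3] gives exact asymptotic tracking with an input of bounded rate. Aryankia and Selmic [1] combined it with a three-layer neural network. Their Theorem 1 states semi-global asymptotic formation tracking for a strongly connected directed graph and unknown symmetric positive definite input matrices. Its gain conditions involve the whole graph. Nino et al. [4] later obtained semi-global exponential tracking by RISE feedback, for undirected graphs, known input matrices and known uncertainty bounds. Verginis, Xu and Topcu [5] allow unknown positive definite input matrices on undirected graphs, under a condition on pretrained networks and on the initial state.

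Prescribed-performance designs avoid function approximation. On directed graphs, they give convergence to a residual set when the control directions are known [6], or when the gains are scalars of unknown sign [7]. For a single plant, exact convergence is possible with a shrinking funnel [8], [9] or with integral action [10], under definiteness or high-gain conditions. A constant nonsingular input matrix can be handled by searching an unmixing set [11]. Time-varying directions can be handled by high-frequency dither, with semi-global practical guarantees [12], [13].

In comparison with these works, we obtain global exact tracking over a directed graph when the input matrices are only nonsingular and may rotate indefinitely. The main obstacle is that each agent must keep identifying its input matrix from a signal that the other agents also excite.

The design uses several earlier ideas. Alternating probing and control within a short period follows Miller [14] and Simard, Nielsen and Miller [15]. Probing with decaying amplitude and growing frequency is used by Yilmaz, Diagne and Krstić [16]. Raising a gain whenever the error reaches a threshold follows Miller and Davison [17]. Separating time scales along nonzero principal minors goes back to Fisher and Fuller [18]. Here the agents create that separation without communication, and we prove that their adaptation stops even though their order may change during the motion.

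The contributions, under Assumptions 1–3 below and with exact measurements, are the following:

1. Formation tracking is global and has a prescribed exponential rate. The transient bound is explicit and independent of the dynamics.
2. Symmetric positive definiteness in [1] is replaced by nonsingularity, and strong connectivity by reachability from the leader. No design parameter depends on the graph or the plant. The agents need distinct labels and a vanishing sampling period.
3. For data of regularity $q$, the inputs have $q$ bounded derivatives, which is the most possible. They converge to the ideal feedforward together with $q-1$ derivatives.

To our knowledge, no earlier result gives global exact tracking with bounded input rate for this class of networks.

Section II states the problem and two elementary tools. Section III gives the controller and proves the main theorem. Section IV contains examples, a sharpness result and a comparison, and Section V concludes.

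## II. Problem Formulation and Preliminaries

### A. Notations

We fix an integer $q\ge1$ and put $m=q+1$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\iota_1,\dots,\iota_n$ is the standard basis of $\mathbb R^n$. The map $\mathrm{sat}_\ell$ is the projection onto the closed ball of radius $\ell$ about the origin.

A function on $[0,\infty)$ belongs to $\mathcal L_\infty^k$ if it and its first $k-1$ derivatives are bounded and Lipschitz. Statements about derivatives of locally Lipschitz functions are understood almost everywhere. The *jet* of a function $Y$ is $JY=(Y,Y',\dots,Y^{(q)})$.

### B. Graph Theory

The agents are the vertices $1,\dots,N$ of a fixed directed graph without self-loops. We have $a_{ij}>0$ if there is an edge from $j$ to $i$, meaning that $i$ observes $j$, and $a_{ij}=0$ otherwise. Similarly, $b_i>0$ if agent $i$ observes the leader, and $b_i=0$ otherwise. Let $L$ be the Laplacian and $H=L+\mathrm{diag}(b_i)$, so that
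$$(Hc)_i=\sum_j a_{ij}(c_i-c_j)+b_ic_i .$$

**Assumption 1.** There is a directed path from the leader to every agent.

**Lemma 1.** *Let Assumption 1 hold. For each agent $i$ and each set $F$ of other agents, there are real numbers $s_{i,F}\ne0$ and $c_j$ such that $\zeta=(H\otimes I_n)z$ implies*
$$\zeta_i=s_{i,F}\,z_i+\sum_{j\in F}c_j\zeta_j+\sum_{j\notin F\cup\{i\}}c_jz_j. \tag{1}$$

*Proof:* We first show that every principal submatrix $H_F$ is nonsingular. Otherwise, take a nonzero null vector, extend it by zero outside $F$, and choose its sign so that its maximum is positive. At an index $k$ where the maximum is attained, row $k$ forces $b_k=0$ and forces every agent observed by $k$ to attain the maximum too. Following a path from the leader backwards from $k$ gives a contradiction.

Now solve the rows in $F$ for $(z_j)_{j\in F}$ and substitute into row $i$. This gives (1) with $s_{i,F}=\det H_{F\cup\{i\}}/\det H_F\neq0$, where $\det H_\emptyset=1$. ∎

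### C. Problem Formulation

The dynamics of agent $i$ are
$$\dot p_i=v_i,\qquad \dot v_i=f_i(x_i)+g_i(x_i)u_i,\qquad x_i=(p_i,v_i,w_i), \tag{2}$$
where $p_i,v_i,u_i\in\mathbb R^n$ and $w_i(t)$ is an unmeasured disturbance vector. The leader has position $p_l$ and velocity $v_l=\dot p_l$.

**Assumption 2.** We have $p_l\in\mathcal L_\infty^{q+2}$ and $w_i\in\mathcal L_\infty^q$, with unknown bounds.

**Assumption 3.** The unknown functions $f_i$ and $g_i$ are of class $\mathcal C^q$. The matrix $g_i(p,v,w)$ is nonsingular for all $p,v\in\mathbb R^n$ and all $w$ in a compact set $\mathcal D_i$ that contains the values of $w_i$.

**Remark 1.** The hypotheses of [1, Theorem 1] imply Assumptions 1–3 with $q=1$. That theorem further requires strong connectivity, symmetric uniformly positive definite $g_i$, $\mathcal C^2$ dynamics, and additive disturbances with two bounded derivatives.

Let $d_i$ be the desired constant offset from the leader, and put $\tilde p_i=p_i-p_l-d_i$. The local formation error is
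$$e_i=\sum_j a_{ij}(p_i-p_j-d_i+d_j)+b_i(p_i-p_l-d_i). \tag{3}$$
The objective is
$$\tilde p_i(t)\to0,\qquad v_i(t)-v_l(t)\to0. \tag{4}$$
Along any trajectory,
$$u_i=g_i(x_i)^{-1}\big(\dot v_i-f_i(x_i)\big). \tag{5}$$
Hence the only input that maintains the exact formation is the *ideal feedforward*
$$u_i^*=g_i(x_i^*)^{-1}\big(\dot v_l-f_i(x_i^*)\big),\qquad x_i^*=(p_l+d_i,v_l,w_i). \tag{6}$$
It is not available to the controller.

### D. Finite Differences

For an $\mathbb R^n$-valued function $Y$, let
$$\Delta^mY(\sigma)=\sum_{k=0}^m(-1)^{m-k}\binom mkY(\sigma+k).$$
Let $\hat JY(\sigma)$ be the jet at $\sigma$ of the polynomial of degree at most $q$ that interpolates $Y$ at $\sigma-q,\dots,\sigma$. Both are fixed linear functions of the samples. The next lemma collects standard facts on interpolation and deadbeat control.

**Lemma 2.** *There are a constant $C$ and linear maps $M_1,\dots,M_m:\mathbb R^{nm}\to\mathbb R^n$, depending only on $n$ and $q$, such that the following hold whenever $Y^{(q)}$ is locally Lipschitz.*

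*(a) $\Delta^mY(\sigma)=\int_{[0,1]^m}Y^{(m)}(\sigma+r_1+\dots+r_m)\,dr$.*

*(b) If $\|Y^{(m)}\|\le\delta$ on $[\sigma-q,\sigma]$, then $\|\hat JY(\sigma)-JY(\sigma)\|\le C\delta$.*

*(c) If $\|Y^{(m)}-M_j\hat X\|\le\delta$ on $(\sigma+j-1,\sigma+j)$ for $j=1,\dots,m$, then*
$$\|JY(\sigma+m)\|\le C\big(\delta+\|JY(\sigma)-\hat X\|\big).$$

*Proof:* Part (a) is the fundamental theorem of calculus applied $m$ times. For (b), subtract the Taylor polynomial of degree $q$ at $\sigma$, on which $\hat J$ is exact.

For (c), consider $Y^{(m)}=\mu_j$ on $(j-1,j)$ with $JY(0)=0$. We claim that $(\mu_1,\dots,\mu_m)\mapsto JY(m)$ is injective. It suffices to treat $n=1$. If $JY(m)=0$, the step function $\mu$ is orthogonal on $[0,m]$ to every polynomial of degree at most $q$. Some such polynomial, with roots among $1,\dots,q$, has the sign of $\mu$ on every nonzero step. Therefore $\mu=0$.

The map is thus bijective. Define $M_j\hat X$ as the unique step values that steer the jet $\hat X$ to zero in time $m$. The estimate follows by linearity and integration. ∎

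## III. Controller Design

Choose the desired rate $\lambda>0$, put $\rho(t)=\exp(-\lambda t)$, and define
$$\zeta_i=\dot e_i+\lambda e_i,\qquad z_i=\dot{\tilde p}_i+\lambda\tilde p_i. \tag{7}$$
The stacked vectors satisfy $\zeta=(H\otimes I_n)z$. Agent $i$ measures only $\zeta_i$. The variable $z_i$ is used in the analysis.

### A. Probing Feedback

The agents share $q$, $\lambda$ and the starting time. Each has a label $\theta_i$ with
$$\theta_i\ge3,\qquad \theta_i-\theta_j\notin\mathbb Z\quad(i\ne j). \tag{8}$$
One choice is $\theta_i=3+1/(i+1)$. Independent uniform draws from $[3,4]$ also satisfy (8) almost surely.

For a real number $\ell\ge3$, called a *level*, define a gain, a time step and an amplitude by
$$K_\ell=\exp(\ell^2),\qquad h_\ell(t)=\frac{\rho(t)}{K_\ell^2},\qquad \alpha_\ell(t)=\frac{\rho^m(t)}{K_\ell}. \tag{9}$$
For $0\le k\le m$, the quotient
$$\alpha_\ell(t)/h_\ell^k(t)=K_\ell^{2k-1}\rho^{m-k}(t) \tag{10}$$
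is nonincreasing in $t$.

*Stages.* Agent $i$ operates in stages, during each of which its level $\ell_i$ is constant. The first stage starts at $t=0$ with level $\theta_i$. In a stage that starts at $t_0$ with level $\ell$, the agent monitors
$$\eta_i(t)=\zeta_i(t)-\frac{\rho^m(t)}{\rho^m(t_0)}\,\zeta_i(t_0). \tag{11}$$
The stage ends at the first time when
$$\|\eta_i(t)\|=\ell\,\alpha_\ell(t). \tag{12}$$
A stage with level $\ell+1$ then starts at once. We take $\ell_i(t)$ to be right-continuous.

*Input.* The input is generated by the integrator chain
$$u_i^{(q)}=K_{\ell_i}^{2m-1}\nu_i,\qquad u_i(0)=\dots=u_i^{(q-1)}(0)=0, \tag{13}$$
which is never reset.

*Cycles.* Each stage is divided into consecutive cycles, and the running cycle is abandoned when the stage ends. For a cycle starting at $\tau$, fix $h=h_\ell(\tau)$ and $\alpha=\alpha_\ell(\tau)$, and write
$$t=\tau+h\sigma,\qquad y(\sigma)=\eta_i(\tau+h\sigma)/\alpha. \tag{14}$$
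Put $\sigma_1=nm+q$ and $\sigma_2=\sigma_1+m$. The cycle covers $0\le\sigma<\sigma_2$ and has three phases.

1. *Probing.* For $k=1,\dots,n$, apply $\nu_i=\iota_k$ on $[(k-1)m,km)$. Form the matrix $\hat G$ whose $k$th column is $\Delta^my((k-1)m)$. Set
$$\Gamma=\begin{cases}\hat G^{-1},&\text{if }\hat G\text{ is nonsingular and }\|\hat G^{-1}\|\le\ln\ell,\\ 0,&\text{otherwise.}\end{cases} \tag{15}$$
2. *Coasting.* Apply $\nu_i=0$ on $[nm,\sigma_1)$, and compute $\hat X=\hat Jy(\sigma_1)$.
3. *Correction.* For $j=1,\dots,m$, apply
$$\nu_i=\mathrm{sat}_\ell(\Gamma M_j\hat X)\quad\text{on }[\sigma_1+j-1,\sigma_1+j). \tag{16}$$

The controller is causal, $\nu_i$ is piecewise constant, and $\|\nu_i\|\le\ell_i$.

**Remark 2.** By (8), two agents never have the same level. Seen from agent $i$, an agent with a higher level keeps its $\zeta_j$ in a much narrower tube, and an agent with a lower level changes its $z_j$ much more slowly. At high levels, both sums in (1) are therefore almost constant over a cycle, and the probing identifies $s_{i,F}\,g_i$. Lemmas 5–7 make this precise.

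### B. Stability Analysis

Assumptions 1–3 and (8) are in force throughout. Fix an initial state. Between sampling instants and level changes, the inputs are polynomials in time, so (2) has a unique local solution. Every step and every stage has positive length. Hence there is a unique maximal solution on an interval $[0,T)$, with finitely many such events on each compact subinterval.

The letter $C$ denotes constants that may depend on the system, the initial state and the design parameters, but not on time or on the current levels. We first show that rule (12) alone confines the state.

**Lemma 3.** *For $0\le t\le t'<T$,*
$$\left\|\frac{\zeta_i(t')}{\rho^m(t')}-\frac{\zeta_i(t)}{\rho^m(t)}\right\|\le\frac{3\ell_i(t)}{K_{\ell_i(t)}}. \tag{17}$$
*Consequently, on $[0,T)$,*
$$\|\zeta_i\|+\|z_i\|\le C\rho^m,\qquad \|\tilde p_i\|+\|\dot{\tilde p}_i\|\le C\rho, \tag{18}$$
*and $x_i$ stays in a compact subset of $\mathbb R^{2n}\times\mathcal D_i$. If all levels are bounded, then $T=\infty$.*

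*Proof:* During a stage of level $\ell$, the vector $\zeta_i/\rho^m$ stays within $\ell/K_\ell$ of its value at the start of the stage. For $\ell=\ell_i(t)$, the left side of (17) is therefore at most
$$\frac{\ell}{K_\ell}+\sum_{k\ge0}\frac{\ell+k}{K_{\ell+k}}\le\frac{3\ell}{K_\ell}.$$
Taking $t=0$ and using the nonsingularity of $H$ gives the first bound in (18). The second follows from (7), since $m\ge2$.

Suppose that the levels are bounded and $T<\infty$. Then the steps $h$ are bounded below, so there are finitely many events on $[0,T)$. The inputs and states are bounded and have limits at $T$. The solution can be continued, which contradicts maximality. ∎

In particular, $f_i$, $g_i$, $g_i^{-1}$ and their partial derivatives up to order $q$ are bounded along the solution. Successive differentiation of (2) shows that $z_i^{(q)}$ is locally Lipschitz.

**Lemma 4.** *Let $0<\epsilon\le1\le\Omega$. On any interval where $\|z_i^{(k)}\|\le\epsilon\Omega^k$ for $k=1,\dots,q$,*
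$$\|\dot x_i\|\le C(1+\epsilon\Omega),\qquad \big\|z_i^{(m)}-g_i(x_i)u_i^{(q)}\big\|\le C\big(1+\epsilon\Omega^q+\epsilon^2\Omega^m\big), \tag{19}$$
*with $C$ independent of $\epsilon$ and $\Omega$.*

*Proof:* The identity $\tilde p_i^{(k+1)}=z_i^{(k)}-\lambda\tilde p_i^{(k)}$, Assumption 2 and (18) give
$$\|x_i^{(k)}\|\le C(1+\epsilon\Omega^k)\quad(1\le k\le q),\qquad \|v_i^{(m)}-z_i^{(m)}\|\le C(1+\epsilon\Omega^q).$$
Differentiate (5) $q$ times. The difference $u_i^{(q)}-g_i^{-1}v_i^{(m)}$ is a finite sum of bounded multilinear expressions in $x_i^{(k_1)},\dots,x_i^{(k_r)}$, where $1\le k_j\le q$ and $\sum_jk_j\le m$. Each is bounded by $C\prod_j(1+\epsilon\Omega^{k_j})$. In the expansion of this product, terms with one factor $\epsilon$ are at most $\epsilon\Omega^q$. Terms with two or more are at most $\epsilon^2\Omega^m$. ∎

Let $\omega_i(t)$ be the smallest nonnegative number such that, with $\ell=\ell_i(t)$,
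$$\|z_i^{(k)}(t)\|\le\ell\,\alpha_\ell(t)\left(\frac{\omega_i(t)}{h_\ell(t)}\right)^k,\qquad k=1,\dots,q. \tag{20}$$
This function is continuous within each stage. When the level rises from $\ell-1$ to $\ell$ at time $t_0$, (10) and $2k-1\ge k$ give
$$\omega_i(t_0)\le\exp(1-2\ell)\,\omega_i(t_0^-). \tag{21}$$

By (8), there is $\gamma\in(0,1/2]$ such that levels of different agents always differ by at least $\gamma$. During a stage of agent $i$ with level $\ell$, define
$$F(t)=\{j:\ell_j(t)>\ell\},\qquad s(t)=s_{i,F(t)}.$$
The set $F(t)$ can only grow, so it changes at most $N-1$ times in the stage. There are finitely many pairs $(i,F)$, so $1/C\le|s|\le C$.

**Lemma 5.** *Let $[t,t']\subset[0,T)$ lie in the closure of a stage of agent $i$ with level $\ell$, and let $\eta_i$ be given by (11) for that stage. Suppose that $\omega_j\le W$ on $[t,t')$ for all $j$, where $W\ge1$. Then*
$$\left\|\eta_i(t')-\eta_i(t)-\int_t^{t'}s\,\dot z_i\right\|\le C\ell\exp(-2\gamma\ell)\,\alpha_\ell(t)\left(1+W\,\frac{t'-t}{h_\ell(t)}\right), \tag{22}$$
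*with $C$ independent of $W$.*

*Proof:* Both $\alpha_\ell$ and $\alpha_\ell/h_\ell$ decrease with time. After splitting the interval into at most $N$ pieces, we may therefore assume that $F$ is constant on $[t,t')$. We estimate the increments of the terms in (1).

If $j\in F$, then $\ell_j(t)\ge\ell+\gamma$. Since $\ell/K_\ell$ decreases with $\ell$, (17) and (18) give
$$\|\zeta_j(t')-\zeta_j(t)\|\le6\ell\exp(-2\gamma\ell)\,\alpha_\ell(t)+C\rho^m(t)(t'-t).$$
If $j\notin F\cup\{i\}$, then $\ell_j\le\ell-\gamma$ on $[t,t')$. There, (10) and (20) give
$$\|\dot z_j\|\le W\ell K_{\ell-\gamma}\,\rho^q(t)\le2W\ell\exp(-2\gamma\ell)\,\frac{\alpha_\ell(t)}{h_\ell(t)}.$$
The increments of $\eta_i$ and $\zeta_i$ differ by at most $C\rho^m(t)(t'-t)$. Finally,
$$\rho^m(t)\le\rho^q(t)=\frac{\alpha_\ell(t)}{K_\ell h_\ell(t)}\le\exp(-2\gamma\ell)\,\frac{\alpha_\ell(t)}{h_\ell(t)}.$$
Adding these estimates proves (22). ∎

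The next lemma shows that a single $W$ works for all times, whether or not the corrections succeed. The proof is a rescaling argument of the kind used for a priori estimates in [19].

**Lemma 6.** *There is $\bar\omega\ge1$ such that $\omega_i\le\bar\omega$ on $[0,T)$ for every $i$.*

*Proof:* Suppose not. The functions $\omega_j$ jump only downwards. Hence, for each large $W$, there are a first time $t_W\in(0,T)$ and an agent $i$ with $\omega_i(t_W^-)=W$, and all $\omega_j$ are below $W$ on $[0,t_W)$. Let $\ell$ be the level of agent $i$ just before $t_W$, and let $t_0<t_W$ be the start of that stage.

Take a sequence $W\to\infty$ along which $i$ is fixed and either $\ell\to\infty$ or $\ell$ is constant. Put
$$\epsilon=\ell\,\alpha_\ell(t_W),\qquad \Omega=W/h_\ell(t_W)\ge W.$$
We claim that
$$\epsilon\to0,\qquad \omega_i(t_0)/W\to0. \tag{23}$$
If $\ell\to\infty$, this follows from (9) and (21). If $\ell$ is constant, so is $t_0$, and it remains to show that $t_W\to\infty$. The times $t_W$ increase with $W$. If they were bounded, (13) would bound $u_i,\dots,u_i^{(q-1)}$ uniformly on the intervals $[0,t_W]$. Successive differentiation of (2) would then bound $\dot z_i,\dots,z_i^{(q)}$, and hence $\omega_i(t_W^-)$. This is impossible, so (23) holds.

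Define $S=\Omega(t_W-t_0)$ and
$$Z(\sigma)=\frac{z_i(t_W+\sigma/\Omega)-z_i(t_W)}{\epsilon},\qquad -S\le\sigma\le0.$$
Then $Z(0)=0$ and $\max_{1\le k\le q}\|Z^{(k)}(0)\|=1$.

Fix $R>0$ and let $I_R=[-\min(R,S),0]$. For large $W$, the function $\rho^m$ varies by a factor of at most two over the corresponding time interval. Thus $\|z_i^{(k)}\|\le2\epsilon\Omega^k$ there for $1\le k\le q$. We also have $\|u_i^{(q)}\|\le\ell K_\ell^{2m-1}=\epsilon\Omega^m/W^m$. Lemma 4 yields
$$\|Z^{(m)}\|\le C\big(W^{-m}+\Omega^{-1}+\epsilon\big)\to0\quad\text{on }I_R.$$
Pass to a subsequence along which $S\to S_\infty\in[0,\infty]$ and the Taylor polynomial of degree $q$ of $Z$ at zero converges. Its limit $P$ is not constant, and $JZ-JP\to0$ uniformly on each $I_R$.

If $S_\infty<\infty$, take $R>S_\infty$. By (20) and (23),
$$\|Z^{(k)}(-S)\|\le2\big(\omega_i(t_0)/W\big)^k\to0,\qquad 1\le k\le q.$$
All derivatives of $P$ of positive order then vanish at $-S_\infty$, a contradiction.

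Now let $S_\infty=\infty$. If $\ell$ is constant, (18) gives $\|Z\|\le CK_\ell/\ell$ on $[-R,0]$ for large $W$. If $\ell\to\infty$, apply Lemma 5 within each of the at most $N$ pieces on which $s$ is constant. Since $\|\eta_i\|\le\ell\alpha_\ell\le2\epsilon$ and $|s|\ge1/C$, we obtain
$$\|Z\|\le C\big(1+(1+R)\exp(-2\gamma\ell)\big)\quad\text{on }[-R,0].$$
In both cases, letting $W\to\infty$ bounds $P$ on $[-R,0]$ by a constant independent of $R$. A nonconstant polynomial is unbounded on a half-line, so this is again a contradiction. ∎

**Lemma 7.** *The levels of all agents are bounded on $[0,T)$.*

*Proof:* Consider a stage of agent $i$ with level $\ell>\theta_i$ that starts at $t_0$ and ends at $t_1<T$. We show that this is impossible for large $\ell$. Below, $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly over the cycles and over $\sigma$. We take $\ell$ so large that $\rho^m$ falls by a factor of at most two during a cycle.

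*Step 1: Equations in one cycle.* Use the notation (14), with $\sigma\in[0,\sigma_2]$ restricted to $\tau+h\sigma\le t_1$. Set
$$\xi(\sigma)=\frac{z_i(\tau+h\sigma)-z_i(\tau)}{\alpha},\qquad G_0=g_i(x_i(\tau)).$$
By (10) and Lemma 6, Lemma 4 applies throughout the cycle with $\epsilon=\ell\alpha$ and $\Omega=\bar\omega/h$. Since $h^mu_i^{(q)}/\alpha=\nu_i$, it gives
$$\|\xi^{(m)}-g_i(x_i)\nu_i\|\le C\big(K_\ell^{1-2m}+\ell h+\ell^2\alpha\big),$$
$$\|(g_i(x_i)-G_0)\nu_i\|\le C\ell\,(h+\ell\alpha).$$
Both bounds are at most $C\ell^2/K_\ell$. Together with Lemma 5 for $W=\bar\omega$, this yields
$$\xi^{(m)}=G_0\nu_i+o(1),\qquad y(\sigma)=y(0)+\int_0^\sigma s\,\xi'+o(1). \tag{24}$$
Let $X=(y,\xi',\dots,\xi^{(q)})$ and $D=1+\|X(0)\|$. Write $D^+$ for the value of $D$ in the next cycle of the stage. The change of $h$ and $\alpha$ multiplies each block of $X$ by at most two, so
$$D^+\le1+2\|X(\sigma_2)\|. \tag{25}$$

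*Step 2: An arbitrary cycle.* Before $\sigma_1$ we have $\|\nu_i\|\le1$, so (24) gives $\|X\|\le CD$ and $\|\hat X\|\le CD$. Since $\|\Gamma\|\le\ln\ell$, a second use of (24) gives a constant $C_1\ge1$ such that
$$\|\Gamma M_j\hat X\|\le C_1D\ln\ell,\qquad 1+\|X(\sigma)\|\le C_1D\ln\ell \tag{26}$$
wherever these quantities are defined. In particular, $D^+\le(2C_1\ln\ell)D$.

*Step 3: A complete cycle in which $s$ is constant.* Suppose also that $C_1D\ln\ell\le\ell$, so that (16) does not saturate. Put $Y=y(0)+s\xi$ and $G=sG_0$. Then $\|G\|+\|G^{-1}\|\le C$, and (24) becomes
$$y=Y+o(1),\qquad Y^{(m)}=G\nu_i+o(1).$$
Lemma 2(a) gives $\hat G=G+o(1)$. For large $\ell$, the first case of (15) applies and $G\Gamma=I_n+o(1)$. Lemma 2(b), applied to the coasting phase, gives $\hat X=JY(\sigma_1)+o(1)$. During the $j$th correction step,
$$Y^{(m)}=G\Gamma M_j\hat X+o(1)=M_j\hat X+o(1)D.$$
Lemma 2(c) now gives $JY(\sigma_2)=o(1)D$, and hence $X(\sigma_2)=o(1)D$. By (25), for large $\ell$,
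$$D^+\le1+D/2. \tag{27}$$

*Step 4: Induction over the cycles.* In the first cycle, $y(0)=0$. By (20) and (21),
$$\|\xi^{(k)}(0)\|\le\ell\big(\bar\omega\exp(1-2\ell)\big)^k=o(1),\qquad 1\le k\le q.$$
Thus $D\le2$ in that cycle. Take $\ell$ so large that $(2C_1\ln\ell)^N<\ell/2$. We claim that every cycle of the stage satisfies
$$D\le2(2C_1\ln\ell)^r, \tag{28}$$
where $r\le N-1$ is the number of earlier cycles of the stage in which $s$ was not constant.

Indeed, (28) implies $C_1D\ln\ell<\ell/2$. If $s$ is constant in the cycle, (27) preserves (28), because the right side of (28) is at least two. Otherwise, Step 2 gives (28) for the next cycle with $r+1$ in place of $r$.

Applying (26) and (28) to the last cycle, we obtain
$$\|\eta_i(t_1)\|<\ell\alpha/2\le\ell\,\alpha_\ell(t_1).$$
This contradicts (12). ∎

**Theorem 1.** *Let the multi-agent system (2) satisfy Assumptions 1–3 for some $q\ge1$. Choose any $\lambda>0$ and any labels satisfying (8), and let each agent apply (9)–(16) to the exact signal $\zeta_i$. Then, for every initial state, the following hold.*

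*(i) The closed-loop solution is unique and exists for all $t\ge0$. Each level changes finitely many times, and each bounded time interval contains finitely many sampling instants.*

*(ii) With $\beta_i=3\theta_i\exp(-\theta_i^2)$,*
$$\|e_i(t)\|\le\left(\|e_i(0)\|+\frac{\|\zeta_i(0)\|+\beta_i}{q\lambda}\right)\exp(-\lambda t). \tag{29}$$
*Moreover,*
$$\|p_i-p_l-d_i\|+\|v_i-v_l\|\le C_0\exp(-\lambda t), \tag{30}$$
*where $C_0$ depends only on the graph, the initial errors and the design parameters.*

*(iii) The inputs satisfy $u_i\in\mathcal L_\infty^q$. The states and the controller variables $\ell_i$, $\nu_i$, $y$, $\hat G$, $\Gamma$, $\hat X$ are bounded.*

*(iv) There is a constant $C$, depending on the system, the initial state and the design parameters, such that*
$$\left\|\frac{d^k}{dt^k}(u_i-u_i^*)\right\|\le C\exp(-\lambda t),\qquad k=0,\dots,q-1. \tag{31}$$

*Proof:* Lemmas 3 and 7 give (i).

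Taking $t=0$ in (17) gives $\|\zeta_i\|\le(\|\zeta_i(0)\|+\beta_i)\rho^m$. Integrating $\dot e_i=-\lambda e_i+\zeta_i$ proves (29). These bounds also control $\dot e_i$, and $e=(H\otimes I_n)\tilde p$ then gives (30).

The levels are bounded, so $\nu_i$ and $u_i^{(q)}$ are bounded. We have $\|y\|\le\ell_i$ by (12), which bounds $\hat G$ and $\hat X$. The matrix $\Gamma$ is bounded by (15). From (10), (18), (20) and Lemma 6,
$$\|z_i^{(k)}\|\le C\rho^{m-k}\le C\rho,\qquad 0\le k\le q.$$
By (7), it follows that $\|\tilde p_i^{(k)}\|\le C\rho$ for $0\le k\le q+1$.

For $k\le q-1$, differentiation of (5) gives
$$u_i^{(k)}=\Phi_{i,k}\big(x_i,\dots,x_i^{(k)},v_i^{(k+1)}\big),$$
where $\Phi_{i,k}$ is $\mathcal C^1$ wherever $g_i$ is nonsingular. Its arguments stay in a compact subset of its domain, which completes (iii).

The same function, evaluated along $x_i^*$ and $v_l$, gives the $k$th derivative of $u_i^*$. The two lists of arguments differ by $O(\rho)$ and have the same disturbance components. The segments between them therefore stay in a compact subset of the domain of $\Phi_{i,k}$. The mean value inequality proves (31). ∎

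**Remark 3.** For $q\ge2$, (31) shows that the total variation of $u_i-u_i^*$ on $[t,\infty)$ decays exponentially. Thus the probing never stops, but it adds only a finite amount to the total variation of the input.

**Remark 4.** The theorem has the following limits.

- The sampling period tends to zero, and (14) divides by a vanishing amplitude, as in asymptotic funnel control [8], [9]. Robustness to noise or delay is not claimed.
- The bounds in (iii) are finite but not prescribed, and they can be very large.
- Probing moves agents that start in formation, so Lyapunov stability of the zero error is not claimed. By (29), this motion can be made arbitrarily small by taking large labels.

**Remark 5.** The proof does not use the analysis of [1]. The Lyapunov function there contains a quadratic form with matrix $\mathrm{diag}(g_i^{-1})(H^{-1}\otimes I_n)$. It is treated as symmetric and positive definite, which it need not be. Theorem 1 makes no assertion about the neural-network RISE law itself.

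## IV. Examples and Comparison

The examples are analytical; no simulations are reported.

*Example 1.* The five two-link arms in [1] have smooth dynamics, nonsingular inertia matrices, sinusoidal disturbances and a van der Pol leader. Assumptions 1–3 hold for every $q$. Hence, for each $q$, the formation can be reached from any initial state with inputs that have $q$ bounded derivatives.

*Example 2.* Consider planar vehicles whose thrusters spin with unknown angles $\phi_i(t)=\kappa_it+\phi_i(0)$, where $\kappa_i\ne0$:
$$\dot v_i=f_i(p_i,v_i)+\begin{bmatrix}\cos\phi_i&-\sin\phi_i\\ \sin\phi_i&\cos\phi_i\end{bmatrix}u_i.$$
Take $w_i=(\cos\phi_i,\sin\phi_i)$ and let $\mathcal D_i$ be the unit circle. The input matrix changes sign every half turn, so no constant unmixing matrix makes it definite. Theorem 1 still applies to any $\mathcal C^q$ drifts, provided the graph and the leader satisfy Assumptions 1 and 2.

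For $q=1$, a cycle has seven steps. The first five values of $\nu_i$ are $\iota_1,\iota_1,\iota_2,\iota_2,0$, and
$$\hat G=\big[\,y(2)-2y(1)+y(0),\ \ y(4)-2y(3)+y(2)\,\big].$$
The last two are given by (16) with
$$M_1\hat X=\tfrac32y(4)-\tfrac52y(5),\qquad M_2\hat X=\tfrac32y(5)-\tfrac12y(4).$$

The next result shows three respects in which Theorem 1 is sharp.

**Proposition 1.** *(a) If Assumption 1 fails, no deterministic controllers driven by the signals $\zeta_i$ achieve (4) for all constant leaders.*

*(b) If $g_i$ may be singular, (4) can be impossible with bounded inputs.*

*(c) For every $q\ge1$, there is a system satisfying Assumptions 1–3 for which no input in $\mathcal L_\infty^{q+1}$ achieves (4).*

*Proof:* (a) The agents that cannot be reached from the leader observe only one another. Their motion is the same for two different constant leader positions, so (4) fails for at least one of them.

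(b) Take $N=n=1$, $p_l=0$, $d_1=0$ and $\dot v=1+pu$. If $u$ is bounded and $p\to0$, then $\dot v\to1$, so $v$ does not tend to zero.

(c) Take the same leader and $\dot v=u+w$, where $w\in\mathcal L_\infty^q\setminus\mathcal L_\infty^{q+1}$ has period one. If $v\to0$, then $u(\cdot+k)=\dot v(\cdot+k)-w$ tends to $-w$ in the sense of distributions as the integer $k$ tends to infinity. A bound on $u^{(q+1)}$ would pass to the limit and give $w\in\mathcal L_\infty^{q+1}$, a contradiction. ∎

Table I compares the stated results for networks.

**Table I**

| Result | Graph | Input matrix | Initial states | Convergence |
|---|---|---|---|---|
| [1] | Directed, strongly connected | Unknown, symmetric positive definite | Semi-global | Asymptotic |
| [4] | Undirected | Known | Semi-global | Exponential |
| [5] | Undirected | Unknown, positive definite | Restricted set | Asymptotic |
| [7] | Directed, leader-rooted | Scalar, unknown fixed sign | Semi-global | To a residual set |
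| Theorem 1 | Directed, leader-rooted | Unknown, nonsingular | Global | Exponential, prescribed rate |

Reference [4] also covers known nonsquare input matrices, and [7] covers strict-feedback agents. Theorem 1 does not treat those models.

## V. Conclusion

We considered second-order agents with unknown nonsingular input matrices on a fixed leader-rooted directed graph. For dynamics and bounded exogenous signals of regularity $q$, a probing controller with distinct agent labels achieves global formation tracking at a prescribed exponential rate. Its inputs have the optimal number $q$ of bounded derivatives and converge to the ideal feedforward. The result relies on exact measurements and a vanishing sampling period. Quantitative input bounds and the accuracy attainable under measurement noise are not addressed here.
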